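# Order-Optimal Tracking over Noisy Links for Networked Time-Varying Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network must follow the minimizer of a smooth, strongly convex, time-varying sum of convex node and edge costs. The costs are sampled with period $h$. Between samples, each link offers $K$ uses of a memoryless channel, possibly a single noisy bit. Suppose that each node's optimal trajectory is bounded and has $r$-th derivative at most $\sigma$, with $r\ge2$. Allowing unrestricted local computation, we give a prediction-correction method whose asymptotic root-mean-square error per node is $O\big(\sigma h^r(1+\sqrt\kappa/(K\eta))^r\big)$. Here $\kappa$ is the condition number and $\eta$ is the strong data processing constant of the channel. The hidden constant depends only on $r$ and on the dimension of a local variable. The bound holds for every $h$ if the Hessian is constant, and otherwise for $h$ below a threshold that depends on the network size and the other parameters. For $\kappa\ge9$, quadratic problems on a path give a matching lower bound for every channel and every algorithm.**

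## I. Introduction

Let $n$ nodes form an undirected graph with edge set $E$, and let node $i$ own a variable $\boldsymbol y^i\in\mathbb R^p$. The nodes wish to follow

$$\boldsymbol y^*(t):=\operatorname*{argmin}_{\boldsymbol y\in\mathbb R^{np}}F(\boldsymbol y;t),\qquad F(\boldsymbol y;t):=\sum_{i}\phi^i(\boldsymbol y^i;t)+\sum_{\{i,j\}\in E}g^{i,j}(\boldsymbol y^i,\boldsymbol y^j;t).\tag{1}$$

Simonetto, Mokhtari, Koppel, Leus and Ribeiro [1], [2] studied how much accuracy communication buys in this problem. Their DePCoT method reaches error $O(h^2)$ by exchanging $O(\log(1/h))$ exact real vectors per link and sample. We determine the best possible trade-off, up to constants, for links that may be noisy and have finite rate.

With exact arithmetic, order $h^r$ is attained in [3] using $O(\sqrt\kappa(r+\log\kappa))$ gradient steps per sample. For trajectories of bounded speed, the optimal error of first-order methods is of order $\sqrt\kappa\,h$ [4]. The quantized tracking methods [5], [6] use noiseless links and no higher-order prediction.

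General tools for imperfect links lose unbounded factors. The quantizer of [7] preserves linear convergence with a word length logarithmic in $\kappa$. Simulating a noiseless protocol over noisy links costs a factor logarithmic in the maximum degree [8], [9], and for arbitrary protocols this is nearly unavoidable [10].

We show that problem (1) suffers neither loss. We first build a cascade of accelerated trackers (Section II-A). We then transmit its iterates with a fixed number of bits per step, using quantizers that warn their neighbors before large signals arrive (Section II-B). A slow background computation extends the method to nonquadratic costs (Section II-C). Under the assumptions of Section III and for small $h$, the worst-case error is of order

$$\sigma h^r\Big(1+\frac{\sqrt\kappa}{K\eta}\Big)^{r}\tag{2}$$

(Theorem 1), and for $\kappa\ge 9$ no algorithm does better (Theorem 2). We close with the sensor network of [1] (Section IV). Proofs are in the appendices.

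Several ingredients are known: Nesterov's iteration [11], cascades of first-order trackers [12], tree codes [13] and their use in control [14], and adaptive quantizers analyzed through a ratio of error to scale [15]. Our envelope is a Rubio de Francia series [16], and the lower bound is an information-percolation argument in the style of [17]. The new elements are the warning rule and its analysis, which keep the overhead independent of $\kappa$, $n$ and the degrees.

## II. Problem formulation and algorithm definition

Let $\mathcal N^i$ be the set of neighbors of node $i$. At time $t_k=kh$, node $i$ learns $\phi^i(\cdot\,;t_k)$ and $g^{i,j}(\cdot\,;t_k)$ for $j\in\mathcal N^i$, and outputs $\boldsymbol y^i_k$. Local memory and computation are unrestricted.

Each interval $(t_k,t_{k+1})$ consists of $K$ equal slots. In each slot, every directed link is used once as a channel $W$ with a countable input alphabet. Noise is independent across links and slots. Performance is measured by

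$$\mathrm{Err}:=\limsup_{k\to\infty}\Big(\tfrac1n\,\mathbb E\|\boldsymbol y_k-\boldsymbol y^*(t_k)\|^2\Big)^{1/2}.$$

The *strong data processing constant* $\eta\in[0,1]$ is the least number such that $I(\Theta;X')\le\eta\,I(\Theta;X)$ for every Markov chain $\Theta\to X\to X'$ whose second arrow is $W$. Standard examples are:

- a noiseless link, for which $\eta=1$;
- a binary link that flips bits with probability $\epsilon$, for which $\eta=(1-2\epsilon)^2$;
- a link that erases packets of any length with probability $\epsilon$, for which $\eta=1-\epsilon$.

We assume $\eta>0$. We write $\lesssim$ for inequality up to a factor depending only on $r$ and $p$.

### A. Cascaded trajectory tracking

We start with a linear problem whose steps are indexed by $\tau\ge0$. Signals vanish for $\tau<0$, $z$ is the unit delay, and $\Delta:=1-z$.

Let $\mathbf H=\nabla_{\boldsymbol{yy}}F/L$ be evaluated at one fixed point and time, so that $\kappa^{-1}\mathbf I\preceq\mathbf H\preceq\mathbf I$ [cf. Assumption 2]. The nodes must track a sequence $\boldsymbol x^*(\tau)$, of which node $i$ sees only $\boldsymbol b^i=(\mathbf H\boldsymbol x^*)^i$. They know numbers $\nu_0,\nu_1>0$ such that

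$$\|\Delta^r\boldsymbol x^{*i}(\tau)\|^2\le\nu(\tau):=\nu_0+\nu_12^{-\tau}\qquad\text{for all }i,\tau.\tag{3}$$

For a stepsize $\alpha\le1/4$, put

$$\theta=\sqrt{\alpha/\kappa},\quad\beta=\frac{1-\theta}{1+\theta},\quad \mathsf D(z)=(1-z)(1-\beta z),\quad \mathsf N(z)=z(1+\beta-\beta z).$$

Node $i$ keeps $r$ estimates, stacked as $\boldsymbol x^i=[\boldsymbol x^i_1;\dots;\boldsymbol x^i_r]$. It also keeps a decoded approximation $\hat{\boldsymbol q}^{ij}$ of $\boldsymbol x^j$ for each $j\in\mathcal N^i\cup\{i\}$. Sums over $j$ range over this set. The update is

$$\mathsf D\,\boldsymbol x^i_\ell=-\alpha\,\mathsf N\,(\boldsymbol\gamma^i_1+\dots+\boldsymbol\gamma^i_\ell),\qquad \boldsymbol\gamma^i_\ell:=\sum_j\mathbf H^{ij}\hat{\boldsymbol q}^{ij}_\ell-\boldsymbol b^i.\tag{4}$$

It is causal because $\mathsf N(0)=0$. Stage 1 is Nesterov's method. Stage $\ell$ uses the motion of stage $\ell-1$ as its prediction and adds an accelerated correction. The output is $\boldsymbol x_r$.

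### B. Coding with scale warnings

Let $\mathbf Q^{ji}:=\nabla_{\boldsymbol y^j\boldsymbol y^j}g^{i,j}/L$, evaluated at the same point as $\mathbf H$. Node $i$ weighs its neighbors by $P_{ij}:=\operatorname{tr}(\mathbf Q^{ji})/p$ and sets $P_{ii}:=1$. If $P_{ij}=0$, convexity gives $\mathbf H^{ij}=\mathbf 0$, and the link is ignored.

Let $S=4r$. The encoder has three parameters: a power of two $\Gamma$, a small $c>0$, and an integer $M$. Node $i$ publishes a copy $\boldsymbol q^i$ of $\boldsymbol x^i$ and a squared scale $s_i$. Its decoded value of $s_j$ is $\hat s_{ij}$. Initially $s_i(-1)=\hat s_{ij}(-1)=\nu(-1)$. At step $\tau$ it computes

$$\begin{aligned}&\boldsymbol w^i=\Delta^S\boldsymbol x^i,\qquad \boldsymbol v^i=\boldsymbol x^i-(1-\Delta^S)\boldsymbol q^i,\\ &Z_i(\tau)=\tfrac12Z_i(\tau-1)+\|\boldsymbol w^i(\tau)\|^2+\|\boldsymbol v^i(\tau)\|^2,\\ &\mu_i(\tau)=\nu(\tau)+Z_i(\tau)+c^2\sum_jP_{ij}\,\hat s_{ij}(\tau-1).\end{aligned}\tag{5}$$

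The residual $\boldsymbol v^i(\tau)$ involves only past values of $\boldsymbol q^i$. The last term of the demand $\mu_i$ is the warning: a node widens its quantizer when its neighbors do.

**Algorithm 1** Coded linear tracking at node $i$, step $\tau$

1. Compute $\boldsymbol x^i(\tau)$ from (4), and then the quantities (5).
2. Let $s_i(\tau)$ be the least element of $\{\frac12,1,2,4,\dots,\Gamma\}\cdot s_i(\tau-1)$ that is at least $\mu_i(\tau)$. If there is none, take the largest.
3. Round each coordinate of $\boldsymbol v^i(\tau)$ toward zero onto the grid $\frac{\sqrt{s_i(\tau)}}M\{-M^2,\dots,M^2\}$. Call the result $\boldsymbol u^i(\tau)$, and define $\boldsymbol q^i(\tau)$ by $\Delta^S\boldsymbol q^i=\boldsymbol u^i$.
4. Feed the ratio $s_i(\tau)/s_i(\tau-1)$ and the grid indices to a tree code. Broadcast the resulting letter bit by bit, with repetition.
5. Decode each neighbor's whole history by minimum Hamming distance, and compute $\hat{\boldsymbol q}^{ij}(\tau)$ and $\hat s_{ij}(\tau)$ from it. For $j=i$ use the exact values.

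No node waits for a neighbor, and earlier estimates are never revised.

We use two published facts. The first is the existence of tree codes [13]. For every finite input alphabet there is a causal letter-by-letter encoding into a finite alphabet with the following property. If two inputs of equal length first differ at the $d$-th position from the end, their encodings differ in at least $d/2$ positions.

The second is the inequality $\eta\le\sup_{x,x'}\big(2-2\int\sqrt{dW_x\,dW_{x'}}\big)$ [18, eq. (2)]. It gives two inputs with Bhattacharyya coefficient at most $1-\eta/4$. A bit repeated $l$ times with these inputs is therefore misread by the likelihood test with probability at most $e^{-l\eta/4}$. We repeat enough that

$$\Pr(\text{a letter is misread on a given link}\mid\text{past})\le(4B)^{-12},\qquad B:=4^{S+2}rpM^2\Gamma.\tag{6}$$

The parameters $\Gamma,c,M,\alpha$ will depend only on $r$ and $p$. Hence a step takes a fixed time $\bar h\lesssim h/(K\eta)$, even if it receives only every third slot.

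### C. Sampled and nonquadratic costs

Suppose that node $i$ learns $(\mathbf H\boldsymbol\delta_k)^i$ from its sample at $t_k$, for some sequence $\boldsymbol\delta_k$. Let $\Pi_k$ be the polynomial of degree less than $r$ through $\boldsymbol\delta_{k-r+1},\dots,\boldsymbol\delta_k$. Fix a smooth $\psi$ that equals $0$ near $0$ and $1$ near $1$, and set

$$\tilde{\boldsymbol\delta}(t)=\Pi_{k-1}(t)+\psi\Big(\frac{t-t_k}h\Big)\big(\Pi_k(t)-\Pi_{k-1}(t)\big),\qquad t\in[t_k,t_{k+1}].\tag{7}$$

By linearity, node $i$ knows $(\mathbf H\tilde{\boldsymbol\delta}(t))^i$ at time $t$. To *track $\boldsymbol\delta$ from time $\bar t$*, the nodes run Algorithm 1 with $\boldsymbol x^*(\tau)=\tilde{\boldsymbol\delta}(\bar t+\tau\bar h)$. They form an estimate $\hat{\boldsymbol\delta}_k$ by polynomial extrapolation of the last $r$ values of $\boldsymbol x_r$ to time $t_k$.

If the Hessian is constant, then $\mathbf H\boldsymbol y^*(t_k)=-\nabla_{\boldsymbol y}F(\mathbf 0;t_k)/L$. The nodes then track $\boldsymbol\delta_k=\boldsymbol y^*(t_k)$ from time $t_r$ and output $\hat{\boldsymbol\delta}_k$. Otherwise they use Algorithm 2, with $J=\lceil\log^4(1/h)\rceil$ and the set $Y$ of Assumption 1.

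**Algorithm 2** Tasks started at each checkpoint $\bar t\in Jh\,\mathbb N$

1. During the next $J$ periods, compute an *anchor*: an approximation of $\boldsymbol y^*(\bar t)$ whose components are shared with neighbors. Use projected gradient descent with rounded and repeated messages (Appendix C).
2. Let $\hat{\boldsymbol y}(t)$ be the polynomial of degree less than $r$ through the previous $r$ anchors. Set $\mathbf H=\nabla_{\boldsymbol{yy}}F(\hat{\boldsymbol y}(\bar t);\bar t)/L$.
3. For $2J$ periods, track from time $\bar t$ the sequence defined by $\mathbf H\boldsymbol\delta_k=-\nabla_{\boldsymbol y}F(\hat{\boldsymbol y}(t_k);t_k)/L$.
4. In the last $J$ of these periods, output the projection of $\hat{\boldsymbol y}(t_k)+\hat{\boldsymbol\delta}_k$ onto $Y$.

Tasks 2–4 begin once $r$ anchors exist. At any time, one anchor computation and two trackers share the slots in rotation.

## III. Convergence analysis

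The nodes know $n$, $h$, $K$, $W$ and the constants in the following assumptions.

**Assumption 1:** The trajectory $\boldsymbol y^*(t)$ stays in a known set $Y=Y^1\times\dots\times Y^n$. Each $Y^i$ is closed, convex and contained in the ball of radius $R>0$ about the origin.

**Assumption 2:** All $\phi^i$ and $g^{i,j}$ are convex and twice continuously differentiable, and $m\mathbf I\preceq\nabla_{\boldsymbol{yy}}F\preceq L\mathbf I$ with $m>0$. We set $\kappa=L/m$.

**Assumption 3:** Within distance one of $Y$, we have $\|\nabla_{t\boldsymbol y}F\|\le C_0$, $\|\nabla_{\boldsymbol{yyy}}F\|\le C_1$ and $\|\nabla_{\boldsymbol yt\boldsymbol y}F\|\le C_2$.

**Assumption 4:** For some integer $r\ge2$ and some $\sigma>0$, we have $\|d^r\boldsymbol y^{*i}/dt^r\|\le\sigma$ for all $i$ and $t$.

Assumption 3 consists of the derivative bounds used in [1]. Relative to [1], we add boundedness of $Y$, convexity of each edge cost (as in [2]), and Assumption 4. For $r=2$, the last follows from the others and a bound on $\nabla_{tt\boldsymbol y}F$ [3, Prop. 3.8].

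**Theorem 1:** *Let Assumptions 1–4 hold, and let $K\ge1$ and $\eta>0$. There is a constant $C$, depending only on $r$ and $p$, such that the method of Section II satisfies*

$$\mathrm{Err}\le C\,\sigma h^r\Big(1+\frac{\sqrt\kappa}{K\eta}\Big)^r$$

*in each of the following cases:*

*(a) the Hessian is independent of $\boldsymbol y$ and $t$, and $h>0$ is arbitrary;*

*(b) $h\le h_0$, where $h_0>0$ depends only on $n,p,K,\eta$ and the constants in the assumptions.*

**Theorem 2:** *Fix $r\ge2$, $p$, $\sigma$, $h$, $K$, a channel with $\eta>0$, and $m,L$ with $\kappa\ge9$. Consider any algorithm, possibly with shared randomness, on the path with $\lfloor(\sqrt\kappa+1)/2\rfloor$ nodes. There is a problem with a known constant Hessian, satisfying Assumptions 1–4, on which*

$$\mathrm{Err}\ge c_r\,\sigma h^r\Big(1+\frac{\sqrt\kappa}{K\eta}\Big)^r,$$

*where $c_r>0$ depends only on $r$. This problem has $C_1=C_2=0$, and the values of $R$ and $C_0$ that it requires tend to zero with $h$.*

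The two theorems identify (2) as the optimal worst-case error. One noisy bit per link and sample gives the order $h^2$ of DePCoT, and every higher order that the trajectory allows.

For fixed $r$ and $p$, the channel matters only through $\eta$, up to constants. An erasure link may have arbitrarily large Shannon capacity, yet it is no better than a binary link with the same $\eta$. Likewise, a one-bit link with a fixed flip probability below $1/2$ is within a constant factor of a noiseless link with unlimited packets.

These are statements about communication. The constant $C$ is large, minimum-distance decoding is not computationally efficient, and the error is averaged over nodes and channel noise.

The main step toward Theorem 1 is the following bound.

**Proposition 1:** *There are $\Gamma,c,M,\alpha$, depending only on $r\ge2$ and $p$, such that under Assumption 2, (3) and (6), Algorithm 1 satisfies, for every $T\ge0$,*

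$$\tfrac1n\,\mathbb E\|\boldsymbol x_r(T)-\boldsymbol x^*(T)\|^2\lesssim\kappa^r\big(\nu_0+n(\nu_0+\nu_1)e^{-\theta T/2}\big).$$

The difficulty is that an accelerated iteration can concentrate the errors of many nodes on a few, overloading their quantizers. The warnings that should prevent this are noisy too, and a node of high degree misreads some neighbor at almost every step. The proof therefore allows overloads and bounds their total energy.

## IV. Example

We evaluate the bound analytically on the wave estimation problem of [1], with exact measurements $c^i(t)$. After rescaling, its cost is

$$\sum_i\Big(\tfrac12\big(y^i-c^i(t)\big)^2+\tfrac{\beta_0}2\sum_{j\in\mathcal N^i}w^{ij}(y^i-y^j)^2\Big),\qquad w^{ij}=w^{ji}\ge0,\quad\sum_jw^{ij}\le1.$$

The Hessian is the identity plus $2\beta_0$ times a weighted Laplacian, so $\kappa\le1+4\beta_0$. Its inverse is a stochastic matrix. For a wave of frequency $f$ and amplitude at most $A_0$ at the sensors, Assumption 4 therefore holds with $\sigma=A_0(2\pi f)^r$.

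Let each sensor broadcast one bit per sample, flipped with probability $\epsilon<1/2$. Theorem 1(a) gives

$$\mathrm{Err}\lesssim A_0\Big(\frac{fh\sqrt{1+4\beta_0}}{(1-2\epsilon)^2}\Big)^r$$

for every $r\ge2$, every $h$, and any number and density of sensors.

## Appendix A: The linear cascade

Fix $T$. For a nonnegative process $f$, define

$$\langle f\rangle:=\sum_{\tau=-1}^Te^{-\theta(T-\tau)/2}\,\mathbb Ef(\tau).$$

A unit delay increases $\langle f\rangle$ by a factor of at most $e^{\theta/2}\le4/3$. All such sums below are finite, because messages come from finite alphabets. Until $M$ and $\alpha$ are fixed at the end of Appendix B, hidden constants do not depend on them.

Let $\boldsymbol\xi^i_\ell:=\sum_j\mathbf H^{ij}(\hat{\boldsymbol q}^{ij}_\ell-\boldsymbol x^j_\ell)$ be the gradient error. Vectors without indices are stacked over all nodes and stages.

**Lemma 1:** *We have*

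$$\langle\|\boldsymbol w\|^2\rangle\lesssim\langle n\nu\rangle+\alpha^2\langle\|\boldsymbol\xi\|^2\rangle,\qquad \mathbb E\|\boldsymbol x_r(T)-\boldsymbol x^*(T)\|^2\lesssim\theta^{1-2r}\langle n\nu+\|\boldsymbol\xi\|^2\rangle.$$

*Proof:* Put $\boldsymbol x_0=\mathbf 0$ and $\chi=\mathsf D+\alpha\mathsf N\mathbf H$. Subtracting consecutive stages in (4) gives $\chi(\boldsymbol x_\ell-\boldsymbol x^*)=\mathsf D(\boldsymbol x_{\ell-1}-\boldsymbol x^*)-\alpha\mathsf N\boldsymbol\xi_\ell$. Hence

$$\boldsymbol x_\ell-\boldsymbol x^*=-\Big(\frac{\mathsf D}\chi\Big)^\ell\boldsymbol x^*-\alpha\sum_{\ell'=1}^\ell\Big(\frac{\mathsf D}\chi\Big)^{\ell-\ell'}\frac{\mathsf N}\chi\,\boldsymbol\xi_{\ell'}.\tag{8}$$

All these filters are functions of $\mathbf H$. It suffices to bound them for each eigenvalue $\lambda\in[\theta^2,\alpha]$ of $\alpha\mathbf H$, where

$$\chi=1-(1+\beta)(1-\lambda)z+\beta(1-\lambda)z^2.$$

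Since $1-\lambda\le1-\theta^2=4\beta/(1+\beta)^2$, we can write $\chi=(1-\omega z)(1-\bar\omega z)$, with

$$|\omega|^2=\beta(1-\lambda)\le e^{-2\theta-\lambda},\qquad|1-\omega|^2=\lambda,\qquad1-\operatorname{Re}\omega=\frac{\theta+\lambda}{1+\theta}.$$

*First bound.* By causality and Parseval's identity, a filter multiplies $\langle\|\cdot\|^2\rangle$ by at most its maximum squared modulus on $|z|\le e^{\theta/4}$. On this disc, $\lambda/4\le|1-\omega z|\le2$. Thus

$$|1-z|\le|1-\omega z|+|z|\sqrt\lambda\lesssim|1-\omega z|^{1/2}.$$

The same holds for $\bar\omega$, so $|\Delta^4/\chi|\lesssim1$.

Now apply $\Delta^S$ to (8). Each filter acting on $\alpha\boldsymbol\xi_{\ell'}$ contains at most $r$ factors $1/\chi$, so it is bounded. The first term becomes $-(\Delta^4/\chi)^\ell(1-\beta z)^\ell\Delta^{S-3\ell}\boldsymbol x^*$, and $S-3\ell\ge r$. The first bound follows from (3).

*Second bound.* The coefficient of $z^l$ in $1/\chi$ has modulus at most

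$$(l+1)|\omega|^l\lesssim(\theta+\lambda)^{-1}e^{-\theta l/2}.$$

The coefficient of $z^l$ in $(1-z\operatorname{Re}\omega)/\chi$ is $\operatorname{Re}(\omega^l)$. The filters $\Delta/\chi$ and $(1-\beta z)/\chi$ differ from this one by $O(\theta+\lambda)\,z/\chi$. Their coefficients are therefore $O(e^{-\theta l/2})$.

Take $\ell=r$ in (8), and regard $\Delta^r\boldsymbol x^*$ and the $\boldsymbol\xi_{\ell'}$ as inputs. Except for $\mathsf N/\chi$, each filter is a product of at most $r$ of the last two filters and a polynomial of bounded degree and coefficients. Its coefficients are thus $O((l+1)^{r-1}e^{-\theta l/2})$. Since $r\ge2$, this also holds for $\mathsf N/\chi$. Cauchy–Schwarz and $\sum_l(l+1)^{2r-2}e^{-\theta l/2}\lesssim\theta^{1-2r}$ complete the proof. ∎

## Appendix B: Proof of Proposition 1

Take $\alpha=c/M$ with $c\le1/100$. Write $Z=\sum_iZ_i$ and $s=\sum_is_i$. Let $\mathbb E_{\tau-1}$ denote expectation given the channel noise through step $\tau-1$.

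**Step 1: Elementary bounds.** By convexity, $\sum_{i\in\mathcal N^j}\mathbf Q^{ji}\preceq\mathbf H^{jj}\preceq\mathbf I$. Convexity of $g^{i,j}$ also gives, for $j\ne i$ and all vectors $\boldsymbol a,\boldsymbol f$,

$$\boldsymbol a^\top\mathbf H^{ij}\boldsymbol f\le(\boldsymbol a^\top\mathbf Q^{ij}\boldsymbol a)^{1/2}(\boldsymbol f^\top\mathbf Q^{ji}\boldsymbol f)^{1/2}.$$

Taking traces in the first fact and using Cauchy–Schwarz with the second, we get

$$\sum_iP_{ij}\le2,\qquad\Big\|\sum_j\mathbf H^{ij}\boldsymbol f^j\Big\|^2\le2p\sum_jP_{ij}\|\boldsymbol f^j\|^2.\tag{9}$$

The quantization error is $\boldsymbol e^i:=\boldsymbol x^i-\boldsymbol q^i=\boldsymbol v^i-\boldsymbol u^i$. A coordinate $v$ within the range of the grid has error at most $\sqrt{s_i}/M$. One outside it has error at most $|v|\le v^2/(M\sqrt{s_i})$. Hence

$$\boldsymbol v^i=\boldsymbol w^i+(1-\Delta^S)\boldsymbol e^i,\qquad\|\boldsymbol e^i\|\le\|\boldsymbol v^i\|,\qquad\|\boldsymbol e^i\|^2\lesssim\frac{s_i+Z_i^2/s_i}{M^2}.\tag{10}$$

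Also $\|\boldsymbol u^i\|^2\le rpM^2s_i$. Since $\nu$ is decreasing, the scale rule gives

$$\max\{\nu(\tau),\tfrac12s_i(\tau-1)\}\le s_i(\tau)\le\tfrac12s_i(\tau-1)+2\mu_i(\tau).\tag{11}$$

**Step 2: Decoding errors.** Set $\zeta_{ij}(\tau)=(4B)^4$ if node $i$ misreads letter $\tau$ of node $j$, and $\zeta_{ij}(\tau)=1$ otherwise. By (6), $\mathbb E_{\tau-1}\zeta_{ij}(\tau)^3\le2$. Starting from $V_{ij}(-1)=U_{ij}(-1)=\nu(-1)$, define

$$V_{ij}(\tau)=s_j(\tau)+\frac{\zeta_{ij}(\tau)}4V_{ij}(\tau-1),\qquad\frac1{U_{ij}(\tau)}=\frac1{s_j(\tau)}+\frac{\zeta_{ij}(\tau)}{\Gamma\,U_{ij}(\tau-1)}.\tag{12}$$

We claim that at every step

$$U_{ij}\le\hat s_{ij}\le V_{ij},\qquad\|\hat{\boldsymbol q}^{ij}-\boldsymbol q^j\|^2\le V_{ij}.\tag{13}$$

This is clear if the decoded history is correct. Suppose instead that it first errs $d\ge1$ positions from the end. Then

$$2^{-d}s_j(\tau-d)\le\hat s_{ij}(\tau)\le\Gamma^ds_j(\tau-d).$$

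The difference $\hat{\boldsymbol q}^{ij}(\tau)-\boldsymbol q^j(\tau)$ is a combination of $d$ errors in $\boldsymbol u^j$. Each has squared norm at most $4rpM^2\Gamma^ds_j(\tau-d)$, and the coefficients are nonnegative with sum at most $2^{d+S}$. The squared norm of the difference is therefore at most $B^ds_j(\tau-d)$.

By the tree code property and minimum-distance decoding, at least $d/4$ of the last $d$ letters were misread. The product of the last $d$ factors $\zeta_{ij}$ is thus at least $(4B)^d$. Unrolling (12) gives $V_{ij}(\tau)\ge B^ds_j(\tau-d)$ and $U_{ij}(\tau)\le2^{-d}s_j(\tau-d)$. This proves (13).

Next put $\Omega:=\sum_{i,j}P_{ij}V_{ij}^2/s_j$, which is at least $\sum_{i,j}P_{ij}V_{ij}$. By (11) and (12),

$$\frac{V_{ij}(\tau)^2}{s_j(\tau)}\le2s_j(\tau)+\frac{\zeta_{ij}(\tau)^2}4\,\frac{V_{ij}(\tau-1)^2}{s_j(\tau-1)}.$$

Thus $\mathbb E\Omega(\tau)\le4\mathbb Es(\tau)+\frac12\mathbb E\Omega(\tau-1)$, and $\Omega(-1)\le2s(-1)$. It follows that $\langle\Omega\rangle\le12\langle s\rangle$. Summing (11) and using (13) then gives $\langle s\rangle\le(\frac23+32c^2)\langle s\rangle+2\langle n\nu+Z\rangle$. Therefore

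$$\langle s\rangle+\langle\Omega\rangle\lesssim\langle n\nu+Z\rangle.\tag{14}$$

**Step 3: Local growth.** We have

$$\Delta^S\boldsymbol\gamma^i_\ell=\sum_j\mathbf H^{ij}\big[\boldsymbol u^j_\ell+\Delta^S(\hat{\boldsymbol q}^{ij}_\ell-\boldsymbol q^j_\ell)-\Delta^S\boldsymbol x^{*j}\big].$$

Each bracket has squared norm $\lesssim M^2V_{ij}$. This follows from (3), (13) and $\nu\le s_j\le V_{ij}$, together with $V_{ij}(\tau-1)\le4V_{ij}(\tau)$ and $\nu(\tau-1)\le2\nu(\tau)$. Apply $\Delta^S$ to (4), and use (9), the first two relations in (10), and $\alpha M=c$. The result is

$$Z_i(\tau)\lesssim Z_i(\tau-1)+c^2\sum_jP_{ij}V_{ij}(\tau-1).\tag{15}$$

We now treat nodes and links alike. Let the index $a$ range over the nodes $i$ and the pairs $ij$ with $P_{ij}>0$. Set $\zeta_i=1$ for nodes, and define:

| | $\overline X_a$ | $\underline X_a$ | $G_a$ |
|---|---|---|---|
| node $i$ | $Z_i+s_i$ | $s_i$ | $Z_i+s_i$ |
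| pair $ij$ | $cP_{ij}V_{ij}$ | $cP_{ij}U_{ij}$ | $cP_{ij}s_j$ |

Let $A$ be the matrix whose only nonzero entries are $A_{i,ij}=c$ and $A_{ij,j}=cP_{ij}$. By (9), its column sums are at most $2c$.

For nodes, (11), (13) and (15) give $\overline X_i(\tau)\lesssim[(I+A)\overline X(\tau-1)]_i$. Inserting this into (12) handles the pairs. So for all $a$,

$$\overline X_a(\tau)\le C_*\,\zeta_a(\tau)\,[(I+A)^2\,\overline X(\tau-1)]_a.\tag{16}$$

Here $C_*$ depends only on $r$ and $p$. In particular, it does not depend on $\Gamma$ or $c$.

We also have

$$\frac1{\underline X_a(\tau)}\le\zeta_a(\tau)\Big[\frac1{\Gamma\underline X_a}+\frac4{G_a+(A\underline X)_a}\Big](\tau-1).\tag{17}$$

For a pair, this follows from (11) and (12), since $G_a=(A\underline X)_a$. For a node, either $s_i(\tau)=\Gamma s_i(\tau-1)$ and (17) is immediate, or

$$s_i(\tau)\ge\mu_i(\tau)\ge\big[\tfrac12Z_i+(A\underline X)_i\big](\tau-1)$$

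by (13). In the second case, adding $s_i(\tau)\ge\frac12s_i(\tau-1)$ gives (17).

**Step 4: A potential for overloads.** Define the envelope and the potential

$$\Psi:=\sum_{l\ge0}A^l\,\overline X=\overline X+A\Psi,\qquad\Lambda:=\sum_a\frac{\Psi_a^2}{\underline X_a}\ \ge\ \sum_i\frac{Z_i^2}{s_i}.$$

Since $A\Psi\le\Psi$ entrywise, we have $(I+A)^2\Psi\le4\Psi$. Then (16) and Minkowski's inequality give

$$\big(\mathbb E_{\tau-1}\Psi_a(\tau)^3\big)^{1/3}\le2^{1/3}\cdot4C_*\Psi_a(\tau-1).$$

By Hölder's inequality,

$$\mathbb E_{\tau-1}\big[\zeta_a(\tau)\Psi_a(\tau)^2\big]\le32C_*^2\,\Psi_a(\tau-1)^2.\tag{18}$$

Cauchy–Schwarz applied to $\Psi=\overline X+A\Psi$ gives

$$\frac{\Psi_a^2}{G_a+(A\underline X)_a}\le\frac{\overline X_a^2}{G_a}+\sum_{a'}A_{aa'}\frac{\Psi_{a'}^2}{\underline X_{a'}}.$$

Summed over $a$, the right side is at most $Z+s+c\Omega+2c\Lambda$. Multiply (17) by $\Psi_a(\tau)^2$, use (18), and sum over $a$:

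$$\mathbb E\Lambda(\tau)\le32C_*^2\Big(\frac1\Gamma+8c\Big)\mathbb E\Lambda(\tau-1)+128C_*^2\,\mathbb E[Z+s+c\Omega](\tau-1).$$

Fix $\Gamma$ large and $c$ small so that the first coefficient is at most $1/2$.

At $\tau=-1$ we have $\sum_a\Psi_a\le4n\nu(-1)$ and $\Psi_{ij}=cP_{ij}(\nu(-1)+\Psi_j)$. Hence $\Lambda(-1)\lesssim n^2\nu(-1)$. Together with (14), this yields

$$\langle\Lambda\rangle\lesssim\langle Z\rangle+\mathcal I,\qquad\mathcal I:=\langle n\nu\rangle+n^2\nu(-1)e^{-\theta T/2}.\tag{19}$$

**Step 5: Closing the loop.** By (10), (14) and (19),

$$\langle\|\boldsymbol e\|^2\rangle\lesssim M^{-2}(\langle Z\rangle+\mathcal I).$$

By (9), (10) and (13), $\|\boldsymbol\xi\|^2\lesssim\Omega+Z$. So (14) gives $\langle\|\boldsymbol\xi\|^2\rangle\lesssim\langle Z\rangle+\mathcal I$. Now (5), (10) and Lemma 1 give

$$\langle Z\rangle\lesssim\langle\|\boldsymbol w\|^2\rangle+\langle\|\boldsymbol e\|^2\rangle\lesssim\mathcal I+(\alpha^2+M^{-2})\langle Z\rangle.$$

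Recall that $\alpha=c/M$, and fix $M$ large enough to absorb the last term. Then $\langle Z\rangle\lesssim\mathcal I$, and hence $\langle\|\boldsymbol\xi\|^2\rangle\lesssim\mathcal I$.

Finally, $\mathcal I\lesssim n\nu_0/\theta+n^2(\nu_0+\nu_1)e^{-\theta T/2}$ and $\theta^{-2}\lesssim\kappa$. The second bound of Lemma 1 proves the proposition. ∎

## Appendix C: Proof of Theorem 1

**Tracking a sampled sequence.** Suppose that $\|\boldsymbol\delta^i_k\|\le R$ and $\|\Delta^r\boldsymbol\delta^i_k\|\le2\sigma h^r$, with differences taken in $k$. We have

$$\Pi_k(t)-\Pi_{k-1}(t)=\Delta^r\boldsymbol\delta_k\prod_{l=1}^{r-1}\frac{t-t_{k-l}}{lh}.$$

The smooth curve (7) therefore satisfies

$$\|\tilde{\boldsymbol\delta}^i\|\lesssim R,\qquad\|d^r\tilde{\boldsymbol\delta}^i/dt^r\|\lesssim\sigma,\qquad\|\tilde{\boldsymbol\delta}^i(t_k)-\boldsymbol\delta^i_k\|\le2\sigma h^r.$$

So (3) holds with $\nu_0$ and $\nu_1$ equal to constant multiples of $\sigma^2\bar h^{2r}$ and $R^2$. The term $\nu_1$ covers the first $r$ steps.

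The final extrapolation reaches less than one step ahead. Its coefficients are bounded, and its remainder is $\lesssim\sigma\bar h^r$ at each node. If $T\ge r$ steps are complete at time $t_k$, Proposition 1 gives

$$\tfrac1n\mathbb E\|\hat{\boldsymbol\delta}_k-\boldsymbol\delta_k\|^2\lesssim\sigma^2(h+\sqrt\kappa\,\bar h)^{2r}+\kappa^rn(\nu_0+\nu_1)e^{-\theta T/2}.\tag{20}$$

**Case (a).** Take $\boldsymbol\delta_k=\boldsymbol y^*(t_k)$, let $T\to\infty$, and use $\bar h\lesssim h/(K\eta)$.

**Case (b).** Here $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and may depend on all the quantities that determine $h_0$.

To compute an anchor, run projected gradient descent on the stored cost $F(\cdot\,;\bar t)$ over $Y$, with stepsize $1/L$. Broadcast the iterates rounded to a grid of spacing $h^{r+2}$, and evaluate gradients at the rounded points. Each iteration contracts the error by $1-1/\kappa$ and adds $O(h^{r+2})$. After $O(\log(1/h))$ iterations, the rounded iterate is within $O(h^{r+2})$ of $\boldsymbol y^*(\bar t)$.

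Each message has $O(\log(1/h))$ bits. Repeating each bit $O(\log(1/h))$ times makes the probability of any error in this computation at most $h^{2r+1}$. The total of $O(\log^3(1/h))$ slots fits in a third of the window when $h$ is small.

Condition on the previous $r$ anchors being computed without error. This event is independent of the noise after $\bar t$. On $[\bar t-rh,\bar t+2Jh]$, Assumption 4 gives $\|\hat{\boldsymbol y}-\boldsymbol y^*\|=O((Jh)^r)$. Also $\|\dot{\boldsymbol y}^*\|\le C_0/m$. By Assumption 3, the Hessian on the segment from $\hat{\boldsymbol y}(t_k)$ to $\boldsymbol y^*(t_k)$ is then $L\mathbf H+O(Jh)$. Hence

$$\boldsymbol\delta_k=\boldsymbol y^*(t_k)-\hat{\boldsymbol y}(t_k)+O\big((Jh)^{r+1}\big),$$

and the remainder is $o(h^r)$. Since $\hat{\boldsymbol y}$ has degree less than $r$, the hypotheses of (20) hold for small $h$.

Outputs are used only after $J$ periods. By then $T$ is at least a fixed multiple of $\log^4(1/h)$, so the last term of (20) is $o(h^{2r})$. Projection onto $Y$ does not increase the error. Anchor failures add at most $4R^2rh^{2r+1}$ to the mean square error per node. For small $h$, all these extra terms sum to at most $\sigma^2h^{2r}$. ∎

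## Appendix D: Proof of Theorem 2

**The instance.** Take $p=1$. For larger $p$, give the other coordinates the same quadratic terms and no linear term. The number of nodes satisfies $n\ge2$, $n\ge\sqrt\kappa/3$ and $\kappa-1\ge4n(n-1)$. Label the nodes $0,\dots,n-1$, and let

$$F(\boldsymbol y;t)=\frac m2\|\boldsymbol y\|^2+\frac{L-m}8\sum_{i=0}^{n-2}(y^i-y^{i+1})^2-b(t)\,y^0.$$

Assumption 2 holds, and only node $0$ sees $b$. The minimizer has the form $y^{*i}(t)=f_i\,y^{*0}(t)$. Summing the optimality conditions of the nodes beyond $i$ gives

$$f_i-f_{i+1}=\frac4{\kappa-1}\sum_{j>i}f_j.$$

Backward induction shows that $1=f_0\ge\dots\ge f_{n-1}>0$. Consequently $1-f_{n-1}\le2n(n-1)/(\kappa-1)\le1/2$.

Let $J=1+\lfloor n/(8K\eta)\rfloor$. Fix a smooth bump $\psi_0$ supported in $(0,1)$, with $0\le\psi_0\le1$ and $\psi_0(1/2)=1$. For independent uniform signs $\Theta_l$, choose $b$ so that

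$$y^{*0}(t)=\varrho\sum_{l\ge0}\Theta_l\,\psi_0\Big(\frac t{2Jh}-l\Big),\qquad\varrho:=\frac{\sigma(2Jh)^r}{\|\psi_0^{(r)}\|_\infty}.$$

Assumptions 1, 3 and 4 hold with $R=\varrho$, $C_0=O(h^{r-1})$ and $C_1=C_2=0$.

**Propagation of information.** Fix $l$ and write $\Theta=\Theta_l$. No sample before $t_{2lJ+1}$ depends on $\Theta$. Count slots $\tau$ from that time. The bump peaks at sample $k=2lJ+J$, after $K(J-1)\le n/(8\eta)$ slots.

Represent each channel output as a function of its input and an independent noise variable. For $i\ge1$, let $\mathcal G_i(\tau)$ be generated by:

- the algorithm's randomness and all signs other than $\Theta$;
- all noise variables of all links except $0\to1,\dots,i-1\to i$;
- all outputs of the link $i-1\to i$ through slot $\tau$.

Let $\mathcal G_0$ contain everything. Then $\mathcal G_i(\tau)$ determines the histories and next channel inputs of nodes $i,\dots,n-1$. In particular, $\mathcal G_i(\tau)\subseteq\mathcal G_{i-1}(\tau)$. Put $I_i(\tau)=I(\Theta;\mathcal G_i(\tau))$, so that $I_0\equiv\log2$ and $I_i(0)=0$ for $i\ge1$.

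Let $X$ and $X'$ be the next input and output of the link $i-1\to i$. Given $\mathcal G_i(\tau)$, the chain $\Theta\to X\to X'$ is Markov with channel $W$. Moreover, $X$ is determined by $\mathcal G_{i-1}(\tau)$. Therefore

$$I_i(\tau+1)-I_i(\tau)=I(\Theta;X'\mid\mathcal G_i(\tau))\le\eta\,I(\Theta;X\mid\mathcal G_i(\tau))\le\eta\big(I_{i-1}(\tau)-I_i(\tau)\big).$$

The sum over $i$ telescopes. At the peak, this gives $\sum_{i\ge1}I_i\le(n\log2)/8$.

**The error.** By Pinsker's inequality, any estimate of $\Theta$ from $\mathcal G_i$ has mean square error at least $1-2I_i$. Since $f_i\ge1/2$, at every peak

$$\frac1n\mathbb E\|\boldsymbol y_k-\boldsymbol y^*(t_k)\|^2\ge\frac{\varrho^2}{4n}\Big(n-1-\frac{n\log2}4\Big)\ge\frac{\varrho^2}{16},$$

where the expectation includes the signs.

We may assume that outputs are clipped to $[-\varrho,\varrho]$, since clipping cannot increase the error. The errors are then bounded, and the reverse Fatou lemma gives a fixed sign sequence with $\mathrm{Err}\ge\varrho/4$. Finally, $2J\ge1+\sqrt\kappa/(24K\eta)$. ∎
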